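# Sharp Moduli of Stability for Quasivariational Inclusions with Lipschitz Data at Almost Every Level of Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Khanh and Quy proved that the solution map of a parametric quasivariational inclusion is lower semicontinuous under continuity, convexity and Slater-type assumptions. We place the inclusion in a one-parameter scale of relaxations, such as tolerances or shifts of the right-hand side. If the feasible set is second countable, the convexity and Slater-type assumptions can be omitted at all but countably many levels. For Lipschitz data and bounded feasible sets in $\mathbb R^n$, $n\ge2$, we determine exactly which concave moduli of continuity $\omega$ are guaranteed at almost every solvable level. Without convexity, they are those with $\int_0^1\omega^{-n}<\infty$. If the original convexity assumptions hold at every level, the best modulus is $h^{2/(n+1)}$. On an arbitrary compact metric space, with a fixed feasible set and no continuity required in the decision variable, the criterion is the finiteness of an entropy integral. For Lipschitz perturbations of the equilibrium problem attached to Ekeland's principle, on compact subsets of $\mathbb R^n$, $n\geq 2$, it is $\int_0^1\omega^{-n-1}<\infty$.

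**Keywords** Lower semicontinuity · Solution maps · Quasivariational inclusions · Moduli of continuity · Metric entropy · Ekeland's variational principle

**Mathematics Subject Classifications (2020)** 90C31 · 49J53

## 1 Introduction

This paper has two purposes. The first is to see how much of the lower semicontinuity theorem of Anh, Khanh and Quy [1] survives when its convexity and Slater-type assumptions are removed. The second, and main, one is to replace its qualitative conclusion by the best possible modulus of continuity.

Let $X$ and $\Lambda$ be Hausdorff spaces, $Z$ a topological vector space, and $\bar\lambda\in\Lambda$. A set-valued map $G$ is lower semicontinuous (lsc) at $p$ if every open set meeting $G(p)$ meets $G(p')$ for all $p'$ near $p$. It is upper semicontinuous (usc) at $p$ if every open set containing $G(p)$ contains $G(p')$ for all $p'$ near $p$. A map $G$ into $2^Z$ has the 0-inclusion complement property at $p$ if $0\in G(p)$ implies $0\in G(p')$ for all $p'$ near $p$ (in [1] this is phrased with nets).

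Given $K_1,K_2:X\times\Lambda\to2^X$ and $F:X\times X\times\Lambda\to2^Z$, we study the problem

$$(\mathrm{QVIP}_\lambda):\ \text{find } x\in K_1(x,\lambda)\text{ such that } 0\in F(x,y,\lambda)\text{ for all } y\in K_2(x,\lambda).$$

Let $E(\lambda):=\{x:x\in K_1(x,\lambda)\}$ be its feasible set and $S(\lambda)$ its solution set. Replacing $F$ by $\operatorname{int}F$ gives the set $\widetilde S(\lambda)$ of strict solutions. The following assumptions are used in [1].

- (A1) $K_2$ is usc and compact-valued in $E(\bar\lambda)\times\{\bar\lambda\}$.
- (A2) $\operatorname{int}F$ has the 0-inclusion complement property in $E(\bar\lambda)\times K_2(E(\bar\lambda),\bar\lambda)\times\{\bar\lambda\}$.
- (A3) $E$ is lsc at $\bar\lambda$.
- (C) $X$ and $E(\bar\lambda)$ are convex subsets of a topological vector space, $K_2(\cdot,\bar\lambda)$ is concave, and $F(\cdot,\cdot,\bar\lambda)$ is generalized 0-convex.

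The last two conditions mean the following. Let $x_0,x_1\in E(\bar\lambda)$, $y_0,y_1\in K_2(E(\bar\lambda),\bar\lambda)$ and $\theta\in(0,1)$. Put $x_\theta:=(1-\theta)x_0+\theta x_1$, and define $y_\theta$ likewise. Then

$$K_2(x_\theta,\bar\lambda)\subset(1-\theta)K_2(x_0,\bar\lambda)+\theta K_2(x_1,\bar\lambda),$$

$$[\,0\in F(x_0,y_0,\bar\lambda),\ 0\in\operatorname{int}F(x_1,y_1,\bar\lambda)\,]\Longrightarrow 0\in\operatorname{int}F(x_\theta,y_\theta,\bar\lambda).$$

This joint form of generalized 0-convexity is the one used in the proof of the next result.

**Theorem A** ([1, Theorem 6]) *If* (A1)–(A3) *and* (C) *hold and $\widetilde S(\lambda)\ne\emptyset$ near $\bar\lambda$, then $S$ is lsc at $\bar\lambda$.*

Related qualitative results can be found in [2–5]. For equilibrium problems, Hölder estimates are known under concavity of the bifunction [6] or under assumptions of strong monotonicity type [7]. For sufficiently smooth or tame data, theorems of Sard type give Lipschitz behavior for almost every right-hand side (see [8]). Whitney's example [9] closes that route for data which are only Lipschitz. Convexity of the solution sets does not reopen it, since nested convex sets may form a curve of infinite Hausdorff length [10]. We know of no earlier modulus in this generality.

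At one prescribed right-hand side there is no universal modulus, even for Lipschitz data satisfying all the assumptions of Theorem A (Example 3). We therefore embed the problem in a scale of relaxations and ask what holds at most levels of the scale.

Section 2 collects facts about increasing families of sets. In Section 3 we extend Theorem A and show that, for a second countable feasible set, (A1)–(A3) alone suffice outside countably many levels. This step only combines known arguments. The main results, Theorems 2–4, are in Section 4. Under Lipschitz assumptions, they characterize the moduli valid at almost every level on compact metric spaces, on bounded subsets of $\mathbb R^n$ ($n\ge2$), and on such subsets under (C). Section 5 treats particular cases. Among them is the problem of [1, Theorem 7], which needs a separate argument and has a different critical exponent.

## 2 About Increasing Families of Sets

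Throughout, $T\subset\mathbb R$ is a nonempty open interval, and "almost every" refers to the Lebesgue measure, denoted by mes. The space $\mathbb R^n$ carries the Euclidean norm. In a metric space we write

$$\operatorname{ex}(A,B):=\sup_{a\in A}d(a,B),\qquad H(A,B):=\max\{\operatorname{ex}(A,B),\operatorname{ex}(B,A)\},$$

with $d(a,\emptyset)=\infty$ and $\operatorname{ex}(\emptyset,B)=0$. Let $N(Y,\rho)$ be the least number of sets of diameter at most $\rho$ which cover $Y$.

Part (i) below is the classical argument showing that a function on a second countable space has only countably many local minimum values. Part (ii) is a quantitative version, in the spirit of Yomdin's counting of near-critical values [11].

**Proposition 1** *Let $(A_t)_{t\in T}$ be an increasing family of subsets of a nonempty space $Y$.*

(i) *If $Y$ is second countable, then $A_t\subset\operatorname{cl}\bigcup_{s<t}A_s$ for all but countably many $t$.*

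(ii) *If $Y$ is metric, $h_k,\rho_k>0$ and $\sum_kN(Y,\rho_k)h_k<\infty$, then, for almost every $t$, one has $\operatorname{ex}(A_{t+h_k},A_{t-h_k})\le\rho_k$ for all large $k$.*

*Proof* For $P\subset Y$ put $\tau_P:=\inf\{t\in T:A_t\cap P\ne\emptyset\}$.

(i) If the inclusion fails, some member $P$ of a fixed countable base meets $A_t$ and no $A_s$ with $s<t$. Then $t=\tau_P$.

(ii) Cover $Y$ by $N(Y,\rho_k)$ sets $P$ of diameter at most $\rho_k$. Let $J_k$ be the union of the intervals $[\tau_P-h_k,\tau_P+h_k]$ with $\tau_P$ finite. Since $\sum_k\operatorname{mes}J_k<\infty$, almost every $t$ lies in only finitely many $J_k$. Also $h_k\to0$, so $t\pm h_k\in T$ for large $k$.

Let $t\notin J_k$, $x\in A_{t+h_k}$, and let $P$ be a member of the cover containing $x$. Then $\tau_P\le t+h_k$, and hence $\tau_P<t-h_k$. Thus $A_{t-h_k}$ meets $P$, and $d(x,A_{t-h_k})\le\rho_k$. □

Nested convex sets have been studied through their mean width (see [12]). We use instead the volume of a parallel body and the classical estimate for a spherical cap.

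**Proposition 2** *Let $(C_t)_{t\in T}$ be an increasing family of nonempty bounded convex subsets of $\mathbb R^n$. Then, for almost every $t$,*

$$\operatorname{ex}(C_{t+h},C_{t-h})=O(h^{2/(n+1)})\quad\text{as } h\downarrow0.$$

*Proof* We may assume that the sets are closed. Let $B$ be the closed unit ball and $V(t)$ the volume of $C_t+B$. Let $u<v$ and $x\in C_v\setminus C_u$. Denote by $p$ the projection of $x$ onto $C_u$, and put $e:=(x-p)/\|x-p\|$ and $\delta:=\min\{1,\|x-p\|\}$. As $C_u+B\subset\{z:\langle z-p,e\rangle\le1\}$, the cap

$$\{x+w:w\in B,\ \langle w,e\rangle>1-\delta\}$$

lies in $(C_v+B)\setminus(C_u+B)$. Its closure contains a cone of height $\delta$ over an $(n-1)$-dimensional ball of radius $\sqrt\delta$. Hence, for some $c_n>0$,

$$V(v)-V(u)\ge c_n\min\{1,\operatorname{ex}(C_v,C_u)\}^{(n+1)/2}.$$

The assertion follows at every point where the monotone function $V$ has a finite derivative, hence almost everywhere. □

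The next two propositions will serve to prove optimality. The first is a Cantor construction of Whitney type [9], in which we also control the size of the neighborhoods on which the local minima are minimal.

**Proposition 3** *For $n\ge2$, there is an 8-Lipschitz function $r_*:[0,2]^n\to[0,\infty)$, nondecreasing in $x_n$, with the following property. For all integers $k\ge0$ and $0\le j<2^{kn}$, there is a ball in $(0,2)^n$, of radius $2^{-k-2}$ and with center $c$, on which*

$$r_*\ge r_*(c)=j2^{-kn}.$$

*Proof* Put $a_k:=2^{-k}+4^{-k}$. The cube of generation 0 is $[0,2]^n$. A cube $Q$ of generation $k$ has side $a_k$ and center $c_Q$. Its $2^n$ children are the cubes of side $a_{k+1}$ in its corners. They are separated by gaps of width $a_k-2a_{k+1}=4^{-k}/2$.

Number the children $0,\dots,2^n-1$ so that, of two children differing only in the last coordinate, the lower one comes first. Set $\tau([0,2]^n):=0$, and give the $i$th child of $Q$ the value $\tau(Q)+i2^{-(k+1)n}$. The cubes of generation $k$ then take all the values $j2^{-kn}$. Moreover, $\tau(Q)\le\tau(R)<\tau(Q)+2^{-kn}$ for every descendant $R$ of $Q$.

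Let $q(v):=\max\{|v_1|,\dots,|v_{n-1}|,v_n\}$. This function is subadditive and $0\le q(v)\le\|v\|$. We claim that, if $Q$ has generation $k$ and $\tau(R)<\tau(Q)$, then

$$q(c_Q-c_R)\ge\max\{2^{-k-1},\ (\tau(Q)-\tau(R))/4\}.\tag{1}$$

Let $P$, of generation $l$, be the smallest cube of the construction containing $Q$ and $R$. Since $\tau(R)<\tau(Q)$, we have $Q\ne P$, so $Q$ lies in a child $P'$ of $P$. Either $R=P$, or $R$ lies in an earlier child. Such a child is separated from $P'$ in one of the first $n-1$ coordinates, or lies directly below $P'$. In every case there are an index $i$ and a sign $\sigma$, with $\sigma=1$ if $i=n$, such that

$$\sigma(z-c_R)_i\ge4^{-l}/4\quad\text{for all } z\in P'$$

(take $i=1$ if $R=P$). As $Q\subset P'$, this gives $q(c_Q-c_R)\ge a_k/2+4^{-l}/4$. Since $\tau(Q)-\tau(R)<2^{-ln}\le4^{-l}$, (1) follows.

Define

$$r_*(x):=\inf_R\{\tau(R)+8q(x-c_R)\}.$$

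This function is nonnegative, 8-Lipschitz and nondecreasing in $x_n$, and $r_*(c_Q)\le\tau(Q)$. Let $\|x-c_Q\|\le2^{-k-2}$. If $\tau(R)<\tau(Q)$, then (1) and subadditivity give $q(x-c_R)\ge q(c_Q-c_R)/2$. Using (1) again, we get $\tau(R)+8q(x-c_R)\ge\tau(Q)$. For the other cubes $R$ this inequality is obvious. Hence $r_*(x)\ge\tau(Q)$. □

The following fact is a special case of a theorem of Philipp [13]. We include the short proof.

**Proposition 4** *Let $b\ge2$ be an integer, $h_k\ge0$ and $\sum_kb^kh_k=\infty$. Then, for almost every $t\in(0,1)$, there are infinitely many $k$ with $t-b^{-k}\lfloor b^kt\rfloor<h_k$.*

*Proof* The set $U_k$ of those $t$ which satisfy the inequality has measure $p_k:=\min\{1,b^kh_k\}$, and $\sum_kp_k=\infty$. Multiplication by $b^k$ modulo 1 preserves measure. Hence, for $k<l$,

$$\operatorname{mes}(U_k\cap U_l)\le(b^{l-k}p_k+1)b^{k-l}p_l=p_kp_l+b^{k-l}p_l.$$

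So $\nu_m:=\sum_{k\le m}1_{U_k}$ has mean $M_m:=\sum_{k\le m}p_k$ and variance at most $3M_m$. Chebyshev's inequality gives $\operatorname{mes}\{\nu_m\le M_m/2\}\le12/M_m\to0$. Therefore $\sup_m\nu_m=\infty$ almost everywhere. □

## 3 Lower Semicontinuity of Solution Maps along a Scale

**Definition 1** Maps $F_t:X\times X\times\Lambda\to2^Z$, $t\in T$, form a *scale* if, for $s<t$,

$$0\in F_s(x,y,\lambda)\Longrightarrow0\in\operatorname{int}F_t(x,y,\lambda).$$

We call $t$ the *level*. Let $S_t$ and $\widetilde S_t$ be the solution map and the strict solution map for the data $K_1,K_2,F_t$. Then

$$S_s(\lambda)\subset\widetilde S_t(\lambda)\subset S_t(\lambda)\quad\text{for } s<t.\tag{2}$$

*Example 1* The following families are scales.

(a) Tolerances: $Z$ is normed with closed unit ball $B$, and $F_t=F+tB$ for $t>0$.

(b) Right-hand sides: $F-C\subset F$ for a convex cone $C$, and $F_t=F+te$ with $e\in\operatorname{int}C$.

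(c) For an arbitrary $F$: $F_t=\operatorname{int}F$ for $t<0$, $F_0=F$, and $F_t=Z$ for $t>0$.

**Theorem 1** *Assume* (A1), (A3)*, and* (A2) *for each map $F_t$ of a scale.*

(i) *If $E(\bar\lambda)$ is second countable, then $S_t$ is lsc at $\bar\lambda$ for all but countably many $t$.*

(ii) *$S_t$ is lsc at $\bar\lambda$ for each $t$ such that* (C) *holds for $F_t$ and $\widetilde S_t(\bar\lambda)\ne\emptyset$.*

*Proof* As in [1], we first show that $S_t$ is lsc at $\bar\lambda$ whenever

$$S_t(\bar\lambda)\subset\operatorname{cl}\widetilde S_t(\bar\lambda).\tag{3}$$

An open set $U$ meeting $S_t(\bar\lambda)$ then contains some $x\in\widetilde S_t(\bar\lambda)$. By (A2) and compactness, there are an open $V\supset K_2(x,\bar\lambda)$ and a neighborhood $W$ of $(x,\bar\lambda)$ such that $0\in F_t(x',y,\lambda)$ for $(x',\lambda)\in W$ and $y\in V$. By (A1), we may assume that $K_2(W)\subset V$. By (A3), for $\lambda$ near $\bar\lambda$ there is $x'\in E(\lambda)\cap U$ with $(x',\lambda)\in W$. This point belongs to $S_t(\lambda)$.

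Assertion (i) now follows from (2) and Proposition 1(i). For (ii), let $x_0\in S_t(\bar\lambda)$, $x_1\in\widetilde S_t(\bar\lambda)$ and $\theta\in(0,1)$. Then $x_\theta\in E(\bar\lambda)$, and each point of $K_2(x_\theta,\bar\lambda)$ has the form $y_\theta$ with $y_i\in K_2(x_i,\bar\lambda)$. Generalized 0-convexity yields

$$x_\theta\in\widetilde S_t(\bar\lambda).\tag{4}$$

Letting $\theta\downarrow0$ gives (3). □

For the scale of Example 1(c) and $t=0$, part (ii) gives back Theorem A. The next example shows that any countable set of levels may be exceptional in (i), and that second countability cannot be omitted.

*Example 2* Let $J\subset T=(0,1)$, and let $X=J\cup\{-1\}$ have the discrete topology. Take $\Lambda=[0,1]$, $\bar\lambda=0$, $K_1(x,\lambda)=K_2(x,\lambda)=\{x\}$ and $F_t(x,y,\lambda)=(-\infty,t-\lambda-x]$. Then (A1)–(A3) hold and $S_t(\lambda)=\{x\in X:x\le t-\lambda\}$. This map fails to be lsc at 0 exactly when $t\in J$.

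## 4 Moduli of Continuity of Solution Maps

From now on, $X$ and $\Lambda$ are metric spaces. In this section, a *problem* consists of $K_1$, $K_2$ and a scale $(F_t)$ such that $S_t(\bar\lambda)\ne\emptyset$ for all $t\in T$. A *modulus* is a continuous, concave, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Note that $\omega(ch)\le c\,\omega(h)$ for $c\ge1$, and $h=O(\omega(h))$ as $h\downarrow0$.

**Definition 2** A level $t$ is *$\omega$-stable* if

$$H(S_t(\bar\lambda),S_t(\lambda))=O\big(\omega(d(\lambda,\bar\lambda))\big)\quad\text{as }\lambda\to\bar\lambda.$$

It is *lower $\omega$-stable* if this holds with $\operatorname{ex}$ in place of $H$.

Either property implies that $S_t$ is lsc at $\bar\lambda$. Our positive results give the stronger property, and our counterexamples violate the weaker one.

**Definition 3** A problem is *Lipschitz* if there is $L\ge1$ such that, for all values of the variables,

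- (L1) $\operatorname{ex}(E(\mu),E(\nu))\le L\,d(\mu,\nu)$;
- (L2) $\operatorname{ex}(K_2(x',\nu),K_2(x,\mu))\le L(d(x,x')+d(\mu,\nu))$;
- (L3) $0\in F_s(x,y,\mu)$ implies $0\in F_t(x',y',\nu)$ whenever $t-s>L(d(x,x')+d(y,y')+d(\mu,\nu))$.

It is *star-Lipschitz* if $E$ is constant and (L2), (L3) hold for $x'=x$.

The second name echoes the star-semicontinuity of [1], where $x$ is also frozen. A star-Lipschitz problem needs no continuity in $x$.

**Proposition 5** *For a Lipschitz or star-Lipschitz problem, put $A_t:=S_t(\bar\lambda)$, $c:=8L^3$ and $h:=d(\lambda,\bar\lambda)$. If $t\pm ch\in T$, then*

$$H(S_t(\bar\lambda),S_t(\lambda))\le ch+\operatorname{ex}(A_{t+ch},A_{t-ch}).$$

*Proof* Let $h>0$, $\{\mu,\nu\}=\{\lambda,\bar\lambda\}$, $s,s+ch\in T$ and $x\in S_s(\mu)$. Choose $x'\in E(\nu)$ with $d(x,x')\le2Lh$, taking $x'=x$ in the star-Lipschitz case. For each $y'\in K_2(x',\nu)$, (L2) gives $y\in K_2(x,\mu)$ with $d(y,y')\le4L^2h$. Since $0\in F_s(x,y,\mu)$, (L3) gives $0\in F_{s+ch}(x',y',\nu)$. Thus $x'\in S_{s+ch}(\nu)$, and

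$$\operatorname{ex}(S_s(\mu),S_{s+ch}(\nu))\le ch.$$

Consequently,

$$\operatorname{ex}(A_t,S_t(\lambda))\le\operatorname{ex}(A_t,A_{t-ch})+ch,\qquad \operatorname{ex}(S_t(\lambda),A_t)\le ch+\operatorname{ex}(A_{t+ch},A_t).\qquad\square$$

All counterexamples in this section have the same form. For a compact $X$ and a function $r:X\to\mathbb R$ with $\inf r\le0$, let $(\mathrm P_r)$ be the problem with $T=(0,1)$, $\Lambda=[0,1]$, $\bar\lambda=0$, $K_1\equiv K_2\equiv X$, and

$$F_t(x,y,\lambda)=(-\infty,t-\lambda-r(x)].$$

Its solution sets are $S_t(\lambda)=\{x:r(x)\le t-\lambda\}$. It is always star-Lipschitz. If $r$ is Lipschitz, then $(\mathrm P_r)$ is Lipschitz and satisfies (A1)–(A3) at every level.

**Theorem 2** *For a nonempty compact metric space $X$ and a modulus $\omega$, the following are equivalent.*

(a) *$\int_0^1N(X,C\omega(h))\,dh<\infty$ for some $C>0$.*

(b) *For every Lipschitz or star-Lipschitz problem on $X$, almost every level is $\omega$-stable.*

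(c) *Every star-Lipschitz problem on $X$ with closed solution sets has at least one lower $\omega$-stable level.*

*For a given problem on any metric space, the conclusion of* (b) *holds as soon as* (a) *holds with $E(\bar\lambda)$ in place of $X$.*

*Proof* (a) ⇒ (b). Put $Y:=E(\bar\lambda)$ and $A_t:=S_t(\bar\lambda)$. The integrand is nonincreasing, so

$$\sum_{k\ge0}N(Y,C\omega(2^{-k}))2^{-k}\le2\int_0^1N(Y,C\omega(h))\,dh<\infty.$$

Apply Proposition 1(ii). For almost every $t$, all large $k$, and $2^{-k-1}<h\le2^{-k}$, we obtain

$$\operatorname{ex}(A_{t+h},A_{t-h})\le C\omega(2^{-k})\le2C\omega(h).$$

By Proposition 5, $t$ is $\omega$-stable. This also proves the last assertion.

(b) ⇒ (c) is obvious.

(c) ⇒ (a). Call $Y\subset X$ *large* if $\int_0^1N(Y,C\omega(h))\,dh=\infty$ for every $C>0$, and suppose that $X$ is large. A finite union of sets which are not large is not large. By compactness, there is $p\in X$ such that all closed balls centered at $p$ are large.

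We construct radii $R_j$ and finite sets $Y_j$, starting with $R_1=1$. Let $B$ be the closed ball of radius $R_j$ about $p$. It is compact and infinite. Put $x_0:=p$. For $i\ge1$, choose $x_i\in B$ at the greatest distance, say $\rho_i$, from $\{x_0,\dots,x_{i-1}\}$. The numbers $\rho_i$ are positive and nonincreasing. If $\rho_i\le\rho$, the closed balls of radius $\rho$ about $x_0,\dots,x_{i-1}$ cover $B$. Hence

$$N(B,2\rho)\le1+\#\{i\ge1:\rho_i>\rho\}.$$

Let $h_i:=\max\{h\in[0,1]:j\omega(h)\le\rho_i\}$. Integrating the last inequality with $\rho=j\omega(h)$ shows that $\sum_ih_i=\infty$. Let $m$ be the first index with $h_1+\dots+h_m\ge1$, and set

$$Y_j:=\{x_1,\dots,x_m\},\qquad r(x_i):=h_1+\dots+h_{i-1}\ \ (1\le i\le m),\qquad R_{j+1}:=\rho_m/2.$$

For $x_i\in Y_j$ we have $2R_{j+1}\le\rho_i\le d(x_i,p)\le R_j$. So the sets $Y_j$ are disjoint and accumulate only at $p$. Moreover, $d(x_i,Y_l)\ge\rho_i-R_{j+1}\ge\rho_i/2$ for $l>j$, and $d(x_i,Y_l)\ge R_j\ge\rho_i$ for $l<j$. Put $r(p):=0$, and $r:=1$ at all remaining points. The solution sets of $(\mathrm P_r)$ are then closed.

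Fix $t\in(0,1)$. For each $j$, there is $x_i\in Y_j$ with $r(x_i)\le t<r(x_i)+h_i$. Then $x_i\in S_t(0)$, while

$$S_t(h_i)\subset\{x_0,\dots,x_{i-1}\}\cup\bigcup_{l\ne j}Y_l.$$

Therefore $d(x_i,S_t(h_i))\ge\rho_i/2\ge j\omega(h_i)/2$. The selected $h_i$ tend to 0 as $j\to\infty$, because $\omega(h_i)\le1/j$. So no level is lower $\omega$-stable, and (c) fails. □

The function $r$ just constructed is discontinuous. In $\mathbb R^n$ with $n\ge2$, Lipschitz continuity in all variables does not improve the criterion, and a single problem is extremal for all moduli.

**Theorem 3** (i) *Consider a Lipschitz or star-Lipschitz problem with $X\subset\mathbb R^n$ and $E(\bar\lambda)$ bounded. Almost every level is $\omega$-stable, provided that*

$$\int_0^1\frac{dh}{\omega(h)^n}<\infty.\tag{5}$$

(ii) *For $n\ge2$, there is a Lipschitz problem on $[0,2]^n$, satisfying* (A1)–(A3) *at every level, with the following property. For each modulus $\omega$ violating* (5)*, the lower $\omega$-stable levels form a null set.*

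*Proof* (i) We have $N(E(\bar\lambda),\rho)=O(\rho^{-n})$ as $\rho\downarrow0$, so Theorem 2 applies.

(ii) Take $(\mathrm P_{r_*})$, with $r_*$ from Proposition 3. Fix an integer $m\ge1$ and, for large $k$, define $h_k$ by $\omega(h_k)=2^{-k}/m$. Then $h_k\downarrow0$ and, for any $a>0$,

$$\int_{h_{k+1}}^{h_k}\omega(h)^{-a}\,dh\le(2m)^a\,2^{ka}h_k.\tag{6}$$

With $a=n$, this gives $\sum_k2^{kn}h_k=\infty$. By Proposition 4, for almost every $t$ there are infinitely many $k$ such that $0\le t-j2^{-kn}<h_k$ for some integer $j\geq 0$. The center of the corresponding ball of Proposition 3 lies in $S_t(0)$, and the ball misses $S_t(h_k)$. Hence

$$\operatorname{ex}(S_t(0),S_t(h_k))\ge2^{-k-2}=m\,\omega(h_k)/4.$$

It remains to intersect over $m$ the sets of full measure so obtained. □

*Remark 1* Thus every Hölder exponent $\alpha<1/n$ is valid at almost every level, while for $n\ge2$ the exponent $1/n$ is not. More precisely, for $n\ge2$, a modulus equal to $h^{1/n}(\log(1/h))^\beta$ near 0 is valid for all these problems if and only if $\beta>1/n$.

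The null set in (i) depends only on $\omega$ and the unperturbed problem, so it serves for all Lipschitz perturbations at once. For $\omega(h)=h^\alpha$ it has Hausdorff dimension at most $n\alpha$. Indeed, the set $J_k$ in the proof of Proposition 1 then consists of $O(2^{kn\alpha})$ intervals of length $2^{1-k}$.

We now measure what the convexity assumptions of Theorem A contribute.

**Theorem 4** (i) *Consider a Lipschitz or star-Lipschitz problem with $X\subset\mathbb R^n$ and $E(\bar\lambda)$ bounded. If* (C) *holds at every level, then, for almost every $t$,*

$$H(S_t(\bar\lambda),S_t(\lambda))=O\big(d(\lambda,\bar\lambda)^{2/(n+1)}\big)\quad\text{as }\lambda\to\bar\lambda.$$

(ii) *Let $n\ge2$, and let $\omega$ be a modulus with $\liminf_{h\downarrow0}\omega(h)h^{-2/(n+1)}=0$. There is a Lipschitz problem on a box in $\mathbb R^n$ which satisfies all the assumptions of Theorem A at every level, and has no lower $\omega$-stable level.*

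*Proof* (i) By (2) and (4), the sets $C_t:=\widetilde S_t(\bar\lambda)$ are nonempty, increasing and convex. (The proof of (4) used only (C).) By (2) again,

$$\operatorname{ex}(S_{t+h}(\bar\lambda),S_{t-h}(\bar\lambda))\le\operatorname{ex}(C_{t+2h},C_{t-2h}).$$

Propositions 2 and 5 complete the proof.

(ii) We perturb a paraboloid by small bumps, a device familiar from lower bounds for the entropy of convex sets [14]. Here the bumps are added one at a time, in many layers.

Put $m:=n-1$. Fix a $C^2$ function $\psi$ with support in $(0,1)^m$ such that $0\le\psi\le1$, $\|\nabla\psi\|\le1$, $\|\nabla^2\psi\|\le1$ and $\kappa:=\max\psi>0$. For an integer $M\ge1$, let $\psi_1,\dots,\psi_{M^m}$ be the functions $\xi\mapsto\psi(M\xi-i)$, $i\in\{0,\dots,M-1\}^m$, on $[0,1]^m$. Their supports are disjoint. List the functions

$$M^{-2}(l+\psi_1+\dots+\psi_j),\qquad0\le l<M^2,\quad0\le j\le M^m,$$

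in the lexicographic order of $(l,j)$, and append the constant 1. This list increases from 0 to 1 in at least $M^{n+1}$ steps. Each step raises the function by at least $\kappa M^{-2}$ at some point.

Attach these functions to equally spaced times from 0 to 1, interpolate linearly, and extend by 0 for $t<0$ and by 1 for $t>1$. The resulting function $b_M(\xi,t)$ is continuous and nondecreasing in $t$. Its gradient and Hessian in $\xi$ have norms at most 1. If $2M^{-n-1}\le h\le t\le1$, the interval $[t-h,t]$ contains a whole step, so

$$\max_\xi\,[b_M(\xi,t)-b_M(\xi,t-h)]\ge\kappa M^{-2}.\tag{7}$$

Choose $h_k\downarrow0$ with $h_k\le1$ and $\omega(h_k)\le4^{-k}h_k^{2/(n+1)}$. Let $M_k:=\lceil(2/h_k)^{1/(n+1)}\rceil$, so that $M_k\le4h_k^{-1/(n+1)}$. Define

$$u(\xi,t):=-t+\sum_{k\ge1}2^{-k}\big(\|\xi\|^2-b_{M_k}(\xi,t)\big).$$

This function is continuous. In $\xi$ it is convex and $\ell$-Lipschitz, where $\ell:=2\sqrt m+1$. Moreover, $u(\xi,t+\delta)\le u(\xi,t)-\delta$ for $\delta\ge0$.

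On $X:=[0,1]^m\times[-2,m]$, let $r(\xi,\zeta)$ be the unique real $t$ with $u(\xi,t)=\zeta$. The properties just listed give

$$|r(\xi,\zeta)-r(\xi',\zeta')|\le\ell\|\xi-\xi'\|+|\zeta-\zeta'|.$$

So $(\mathrm P_r)$ is Lipschitz and satisfies (A1)–(A3). The inequality $r(\xi,\zeta)\le t$ is equivalent to $\zeta\ge u(\xi,t)$, and likewise for strict inequalities. Hence (C) holds at every level. Since $r(0,m)<0$, we have $\widetilde S_t(\lambda)\ne\emptyset$ for $\lambda\le t$.

Fix $t\in(0,1)$ and $k$ with $h_k\le t$. By (7), there is $\xi$ such that

$$u(\xi,t-h_k)-u(\xi,t)\ge\kappa2^{-k}M_k^{-2}.$$

The point $x=(\xi,u(\xi,t))$ belongs to $S_t(0)$. The set $S_t(h_k)$ lies in the epigraph of the $\ell$-Lipschitz function $u(\cdot,t-h_k)$. Therefore

$$d(x,S_t(h_k))\ge\frac{\kappa2^{-k}M_k^{-2}}{1+\ell}\ge\frac{\kappa\,2^k}{16(1+\ell)}\,\omega(h_k),$$

and $t$ is not lower $\omega$-stable. □

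The following example shows that "almost every" cannot be replaced by "every", whatever the modulus.

*Example 3* Given a modulus $\omega$, let $\omega_1:=\sqrt\omega$, $X=[0,\omega_1(1)]$ and $r(x)=\frac12-\omega_1^{-1}(x)$. As $\omega_1$ is a modulus, $r$ is Lipschitz and strictly decreasing. So $(\mathrm P_r)$ is Lipschitz and satisfies all the assumptions of Theorem A at every level. But $S_{1/2}(\lambda)=[\sqrt{\omega(\lambda)},\omega_1(1)]$, and the level $\frac12$ is not lower $\omega$-stable.

## 5 Particular Cases

Below, a set-valued map is called Lipschitz if it is so with respect to $H$.

### 5.1 Approximate Solutions

Assumptions (A3) and (L1) concern a fixed-point set and may be hard to check. They disappear if the constraint is relaxed as well. For a normed space $Z$ and $t>0$, let

$$S^t(\lambda):=\{x\in X:d(x,K_1(x,\lambda))\le t,\ \ d(0,F(x,y,\lambda))\le t\ \text{ for all } y\in K_2(x,\lambda)\}.$$

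**Corollary 1** *Let $X\subset\mathbb R^n$ be bounded, let $K_1,K_2,F$ be Lipschitz with nonempty values, and let $S(\bar\lambda)\ne\emptyset$. Then, for almost every $t>0$ and all $\alpha\in(0,1/n)$,*

$$H(S^t(\bar\lambda),S^t(\lambda))=O(d(\lambda,\bar\lambda)^\alpha)\quad\text{as }\lambda\to\bar\lambda.$$

*Proof* The function $\varphi(x,y,\lambda):=\max\{d(x,K_1(x,\lambda)),d(0,F(x,y,\lambda))\}$ is Lipschitz. Replace $K_1$ by the constant map $X$ and use the scale $(-\infty,t-\varphi]$. This is a Lipschitz problem with solution maps $S^t$. Apply Theorem 3(i) to a sequence of exponents increasing to $1/n$. □

### 5.2 Quasiequilibrium Problems with a Right-Hand Side

Let $Z$ be normed, $C\subset Z$ a convex cone, $e\in\operatorname{int}C$, and $F-C\subset F$. This covers $F=G-(Z\setminus-\operatorname{int}C)$, which describes the vector quasiequilibrium problem $(\mathrm{QEP}^1_\lambda)$ of [1]. For the scale $F+te$, the set $S_t(\lambda)$ consists of the exact solutions of the inclusion with right-hand side $-te$.

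**Corollary 2** *Let $X\subset\mathbb R^n$, let $E,K_2,F$ be Lipschitz, and let $E(\bar\lambda)$ be bounded. Then almost every $t$ with $S_t(\bar\lambda)\ne\emptyset$ is $h^\alpha$-stable for all $\alpha\in(0,1/n)$. If* (C) *holds at every level, one may take $\alpha=2/(n+1)$.*

*Proof* Let $T$ be the interior of the interval of solvable levels. In view of Theorems 3 and 4, we only need to check (L3). Let $\ell$ be a Lipschitz constant of $F$, and let $C$ contain the ball of radius $\eta$ about $e$. Suppose that $-se\in F(p)$ and $t-s>\ell\,d(p,p')/\eta$. There is $w\in F(p')$ with $\|w+se\|<\eta(t-s)$. Then $w+te\in C$, and so $-te\in F(p')-C\subset F(p')$. □

### 5.3 The Equilibrium Problem of Ekeland's Principle

Let $X$ be complete and $f:X\times X\times\Lambda\to\mathbb R$. As in [1, Proposition 9], assume that $f(x,\cdot,\lambda)$ is lsc and bounded below, and that

$$f(x,x,\lambda)=0,\qquad f(x,z,\lambda)\le f(x,y,\lambda)+f(y,z,\lambda).$$

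For $t>0$, put

$$\Sigma_t(\lambda):=\{x:f(x,y,\lambda)+t\,d(x,y)\ge0\ \text{ for all } y\in X\},$$

$$\gamma_t(x,\lambda):=\sup_y\,[-f(x,y,\lambda)-t\,d(x,y)]\in[0,\infty).$$

Theorem 7 of [1] gives lower semicontinuity of $\Sigma_1$ at $\bar\lambda$ for compact $X$. It assumes that the solutions $x$ whose inequalities are strict for $y\ne x$ are dense in $\Sigma_1(\bar\lambda)$, and that $f(x,\cdot,\cdot)$ is lsc for these $x$. For functions on Banach spaces, semicontinuity of Ekeland points was studied earlier by Attouch and Riahi [15].

The inequality is never strict at $y=x$, so the maps $f+td-\mathbb R_+$ do not form a scale. In place of Proposition 5 we use a standard consequence of Ekeland's principle [16]. The principle says that, if $\varphi:X\to\mathbb R$ is lsc and bounded below, $x\in X$ and $\varepsilon>0$, then some $z$ satisfies $\varphi(z)+\varepsilon d(x,z)\le\varphi(x)$ and $\varphi(z)\le\varphi(y)+\varepsilon d(z,y)$ for all $y$.

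**Proposition 6** *For $0<s<t$, one has $d(x,\Sigma_t(\lambda))\le\gamma_s(x,\lambda)/(t-s)$. In particular, $\Sigma_t(\lambda)\ne\emptyset$.*

*Proof* Apply the principle to $\varphi=f(x,\cdot,\lambda)+s\,d(x,\cdot)$ with $\varepsilon=t-s$. Then $(t-s)d(x,z)\le-\varphi(z)\le\gamma_s(x,\lambda)$. Moreover, $z\in\Sigma_t(\lambda)$, because for every $y$,

$$f(z,y,\lambda)\ge f(x,y,\lambda)-f(x,z,\lambda)\ge\varphi(y)-\varphi(z)-s\,d(z,y)\ge-t\,d(z,y).\qquad\square$$

In the next theorem, Definition 2 is applied to $\Sigma_t$.

**Theorem 5** (i) *Let $X$ be separable. Assume that $\gamma_s(x,\lambda)\to0$ as $\lambda\to\bar\lambda$, for all $s>0$ and $x\in\Sigma_s(\bar\lambda)$. Then $\Sigma_t$ is lsc at $\bar\lambda$ for all but countably many $t>0$.*

(ii) *Let $X$ be compact and $|f(x,y,\lambda)-f(x,y,\bar\lambda)|\le L\,d(\lambda,\bar\lambda)$ for all $x,y,\lambda$. Almost every $t>0$ is $\omega$-stable, provided that*

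$$\int_0^1\frac{N(X,C\omega(h))}{\omega(h)}\,dh<\infty\quad\text{for some } C>0.$$

*For $X\subset\mathbb R^n$, it suffices that $\int_0^1\omega(h)^{-n-1}dh<\infty$.*

(iii) *For $n\ge2$, there are a metric space $\Lambda$ and a continuous $f$ on $X=[0,2]^n$, satisfying the standing assumptions and the Lipschitz bound of* (ii)*, with the following property. Whenever $\int_0^1\omega(h)^{-n-1}dh=\infty$, the lower $\omega$-stable levels in $(0,1)$ form a null set.*

*Proof* Put $A_t:=\Sigma_t(\bar\lambda)$. This family is increasing.

(i) If $x\in A_s$ and $s<t$, then $d(x,\Sigma_t(\lambda))\to0$ by Proposition 6. Now apply Proposition 1(i).

(ii) Let $\varepsilon_k:=2^{-k}/\omega(2^{-k})$. The integrand is nonincreasing, so $\sum_kN(X,C\omega(2^{-k}))\varepsilon_k<\infty$. By Proposition 1(ii), for almost every $t$ and all large $k$,

$$\operatorname{ex}(A_{t+\varepsilon_k},A_{t-\varepsilon_k})\le C\omega(2^{-k}).$$

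Let $2^{-k-1}<d(\lambda,\bar\lambda)\le2^{-k}$ and $\{\mu,\nu\}=\{\lambda,\bar\lambda\}$. For $x\in\Sigma_s(\mu)$ we have $\gamma_s(x,\nu)\le L2^{-k}$. Proposition 6 then gives

$$\operatorname{ex}(\Sigma_s(\mu),\Sigma_{s+\varepsilon_k}(\nu))\le L\omega(2^{-k}).$$

Using this with $(s,\mu)=(t-\varepsilon_k,\bar\lambda)$ and with $(s,\mu)=(t,\lambda)$, we obtain

$$H(A_t,\Sigma_t(\lambda))\le(L+C)\omega(2^{-k})\le2(L+C)\,\omega(d(\lambda,\bar\lambda)).$$

(iii) Let $\Lambda$ be the space of continuous functions on $X$ with the supremum norm, and let $\bar\lambda=0$. Write $x=(x',x_n)$ and define

$$g(x):=\int_0^{x_n}r_*(x',v)\,dv,\qquad f(x,y,\lambda):=(g+\lambda)(y)-(g+\lambda)(x)+16\|x'-y'\|.$$

The standing assumptions hold, and so does the Lipschitz bound, with $L=2$. The function $g$ is 16-Lipschitz in $x'$ and convex in $x_n$. Hence

$$f(x,y,0)\ge g(x',y_n)-g(x)\ge r_*(x)(y_n-x_n),$$

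which shows that $x\in\Sigma_t(0)$ whenever $r_*(x)\le t$.

Fix an integer $m\ge1$. For large $k$, define $h_k$ by $\omega(h_k)=2^{-k}/m$, and put $\rho_k:=2^{-k-2}$ and $\varepsilon_k:=h_k/\rho_k$. By (6) with $a=n+1$, we have $\sum_k2^{kn}\varepsilon_k=\infty$. Apply Propositions 3 and 4. For almost every $t\in(0,1)$ and infinitely many $k$, they give a ball of radius $\rho_k$, with center $c$, on which $r_*\ge r_*(c)$, where $r_*(c)\le t<r_*(c)+\varepsilon_k$. In particular, $c\in\Sigma_t(0)$.

The perturbation

$$\lambda_k(x):=\varepsilon_k\max\{-\rho_k,\min\{\rho_k,x_n-c_n\}\}$$

has norm $h_k$. At each interior point $x$ of the ball, the derivative of $g+\lambda_k$ in $x_n$ equals $r_*(x)+\varepsilon_k>t$. A point $y$ slightly below $x$ therefore shows that $x\notin\Sigma_t(\lambda_k)$. Thus

$$d(c,\Sigma_t(\lambda_k))\ge\rho_k=m\,\omega(\|\lambda_k\|)/4.$$

Since $h_k\to0$, intersecting over $m$ completes the proof. □

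*Remark 2* The assumption on $\gamma_s$ in (i) holds if $X$ is compact and $f(x,\cdot,\cdot)$ is lsc, for then $\gamma_s(x,\cdot)$ is upper semicontinuous and vanishes at $\bar\lambda$. On any $X$, it holds if $f(x,\cdot,\lambda)\to f(x,\cdot,\bar\lambda)$ uniformly. So, outside countably many levels, the density assumption of [1, Theorem 7] is superfluous, and under uniform convergence compactness may be weakened to separability. For Lipschitz perturbations on compact subsets of $\mathbb R^n$, every Hölder exponent below $1/(n+1)$ is valid at almost every level. For $n\ge2$, the exponent $1/(n+1)$ itself is not.
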